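# Converse Bernstein–von Mises theorems for the error standard deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider fixed design regression with Gaussian errors and independent priors on the regression function $f$ and the error standard deviation $\sigma$. Under an entropy condition, a Bernstein–von Mises (BvM) theorem for $\sigma$ is known to hold if the posterior for $f$ contracts faster than $n^{-1/4}$. We prove converses, valid for every design and every prior on $f$, that limit how far this assumption can be relaxed. If BvM holds at $f_0$ for an open interval of noise levels, the posterior for $f$ is consistent there in the empirical norm. If on that interval the posterior for $\sigma$ is within total variation distance $\eta_n$ of the known-$f$ posterior, where $1/n\le\eta_n\to0$, the posterior for $f$ contracts at the rate $\sqrt{\eta_n}$. BvM at a single noise level forces every credible set for $f$ of level $1-\alpha$, enlarged by $L>1$ times its diameter plus $n^{-1/4}$, to miss $f_0$ with asymptotic probability $O(\alpha^\gamma)$ for all $\gamma<(1-L^{-2})/2$. Examples show that the rate $\sqrt{\eta_n}$ is optimal for $\eta_n\ge n^{-1/2}$, that the exponent cannot exceed $1/2$, and that the interval of noise levels and the independence of the priors are both needed.

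**AMS subject classifications:** Primary 62G20; secondary 62F15, 62G15.

**Keywords and phrases:** Nonparametric regression, error variance, semiparametric Bernstein–von Mises, lower bounds, credible sets.

## 1. Introduction

Suppose that we observe
$$Y_i=f_0(x_i)+\sigma_0Z_i,\qquad i=1,\dots,n,$$
with known design points $x_i$ and independent standard normal $Z_i$. The unknown $f$ and $\sigma$ receive independent priors $\Pi_f$ and $\Pi_\sigma$. We say that *BvM holds at* $(f_0,\sigma_0)$ if, in probability,
$$\sup_B\Big|\Pi\big(\sqrt n(\sigma-\sigma_0)\in B\mid Y\big)-N(\Delta_n,\sigma_0^2/2)(B)\Big|\to0,\qquad \Delta_n=\frac{\sigma_0}{2\sqrt n}\sum_{i=1}^n(Z_i^2-1).\tag{1.1}$$
This is how the posterior for $\sigma$ behaves when $f$ is known.

De Jonge and Van Zanten (2013) derived (1.1) from an entropy condition and posterior contraction around $f_0$ at a rate $\varepsilon_n=o(n^{-1/4})$, in the norm $\|g\|_n^2=n^{-1}\sum g^2(x_i)$. They observed that $f$ need not be estimated at the optimal rate. We ask how poor the inference on $f$ can be while (1.1) remains true.

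The general semiparametric theorems of Bickel and Kleijn (2012), Castillo (2012), Castillo and Rousseau (2015) and Rosa (2026) give sufficient conditions, and start from a localization of the full posterior. Yang, Cheng and Dunson (2015) bound the BvM error in several models from above by $\sqrt n\varepsilon_n^2$, up to logarithms. The negative results on error variances that we know of concern particular families of priors. Finocchio and Schmidt-Hieber (2020) prove inconsistency under i.i.d. priors in a Neyman–Scott type model, and the preprint arXiv:2612.38493 treats a class of sparse shrinkage priors. We are not aware of earlier results that deduce consistency or coverage for $f$ from (1.1) under an arbitrary prior.

Our first theorem shows that consistency for $f$ is necessary for BvM on an open interval of noise levels. Its quantitative form is a lower bound. If on that interval the posterior for $\sigma$ is within $\eta_n$ of the known-$f$ posterior, with $1/n\le\eta_n\to0$, then $\sqrt{\eta_n}$ is a contraction rate for $f$.

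The second theorem concerns rates slower than $n^{-1/4}$. There BvM, or merely $\sqrt n$-contraction for $\sigma$, is possible only if inflated credible sets for $f$ cover the truth, with an error probability that vanishes as the credibility level tends to one. Coverage is usually established for specific priors, as in Knapik, Van der Vaart and Van Zanten (2011) and Szabó, Van der Vaart and Van Zanten (2015). Here it follows from the behavior of a one-dimensional marginal. In particular, the condition $n\varepsilon_n^4\to0$ of De Jonge and Van Zanten is necessary for every overconfident posterior, in the sense of Corollary 2.3.

The link between the posterior for $\sigma$ and the residual sum of squares appears in Proposition 3.1 of Finocchio and Schmidt-Hieber (2020). We also borrow several devices from spin glass theory; see Ghirlanda and Guerra (1998) and Panchenko (2013). These are the control of averaged variances by convexity, Gaussian integration by parts over independent posterior draws, and the geometric fact behind Talagrand's positivity principle. Our main examples adapt the random energy model of Derrida (1981).

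Section 2 states the general results, Section 3 constructs priors that show their limits, and Section 4 proves them.

## 2. General results

Throughout, $\Pi_\sigma$ is a fixed probability measure on $(0,\infty)$ with a positive, continuous density $\pi$ on an open interval $J$. The prior $\Pi_f$ is arbitrary, and may depend on $n$, on the design and on $f_0$. We identify a function with its vector of values at the design points and write $|\cdot|=\sqrt n\|\cdot\|_n$ for the Euclidean norm.

The function $f_0$ is fixed, and $\mathbb P_\tau$ is the law of the data when the true noise level is $\tau$. Contraction at the rate $\varepsilon_n$ means that the posterior mass outside the ball of radius $M_n\varepsilon_n$ around the truth vanishes in probability for every $M_n\to\infty$.

Let $d_n$ be the total variation distance between the marginal posterior for $\sigma$ and the posterior for $\sigma$ when $f=f_0$ is known. By the parametric BvM theorem (Van der Vaart (1998), Theorem 10.1), statement (1.1) for $\sigma_0\in J$ is equivalent to $d_n\to0$ in $\mathbb P_{\sigma_0}$-probability.

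### 2.1. Prelude: The linear model

For illustration, take the flat prior on a subspace of dimension $N\le n/2$ that contains $f_0$, with $N\to\infty$. Let $P$ be the orthogonal projection onto it. The marginal likelihood of $\sigma$ is proportional to $\sigma^{-(n-N)}\exp(-|Y-PY|^2/(2\sigma^2))$, the likelihood of $n-N$ observations with known mean. Hence BvM holds if and only if $N/n\to0$.

Given $\sigma$, the posterior for $f$ is $N(PY,\sigma^2P)$. Thus $\|f-f_0\|_n^2$ is about $2\sigma_0^2N/n$, with equal contributions from the posterior spread and the error of the center.

So BvM is compatible with arbitrarily slow contraction. In this example, however, it comes with consistency and with a spread that reflects the true error. We show that both features persist for all priors.

### 2.2. Consistency and rates

**Theorem 2.1.** *Let $U\subset J$ be an open interval and $\sigma_0\in U$.*

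*(i) If BvM holds at $(f_0,\tau)$ for every $\tau\in U$, then $\Pi(\|f-f_0\|_n>\varepsilon\mid Y)\to0$ in $\mathbb P_{\sigma_0}$-probability for every $\varepsilon>0$.*

*(ii) Let $1/n\le\eta_n\to0$. If $d_n=O_{\mathbb P_\tau}(\eta_n)$ for every $\tau\in U$, then under $\mathbb P_{\sigma_0}$ the posterior for $f$ contracts at the rate $\sqrt{\eta_n}$ in $\|\cdot\|_n$.*

No uniformity in $\tau$ is assumed, and nothing is assumed at regression functions other than $f_0$.

### 2.3. Credible sets

In this subsection distances and diameters refer to $\|\cdot\|_n$. Probabilities are outer probabilities where necessary.

**Theorem 2.2.** *Let $\sigma_0\in J$ and suppose that one of the following holds:*

*(a) BvM holds at $(f_0,\sigma_0)$, and $\rho_n\ge cn^{-1/4}$ for some $c>0$;*

*(b) under $\mathbb P_{\sigma_0}$ the posterior for $\sigma$ contracts at a rate $\delta_n$ with $n^{-1/2}\le\delta_n\to0$, and $\rho_n/\sqrt{\delta_n}\to\infty$.*

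*Let $L>1$ and $0<\gamma<(1-L^{-2})/2$. There is a constant $C$ such that, for all $\alpha\in(0,1)$ and all data-dependent sets $B_n$ with $\Pi(f\in B_n\mid Y)\ge1-\alpha$,*
$$\limsup_{n\to\infty}\mathbb P_{\sigma_0}\Big(\operatorname{dist}(f_0,B_n)>L\operatorname{diam}(B_n)+\rho_n\Big)\le C\alpha^\gamma.\tag{2.1}$$
*The constant does not depend on $\Pi_f$, $f_0$ or the design.*

For instance, take $L=3/2$ and a credible ball of radius $\hat r_n$. The concentric ball of radius $4\hat r_n+\rho_n$ then has asymptotic coverage at least $1-C\alpha^{1/4}$.

The order $n^{-1/4}$ is familiar from the lower bound of Li (1989) for confidence balls. It cannot be reduced here, since a point mass prior at distance $o(n^{-1/4})$ from $f_0$ satisfies BvM.

**Corollary 2.3.** *Let $\sigma_0\in J$, $0<q<1$ and $\varepsilon_n\ge cn^{-1/4}$ with $c>0$. Suppose that $\Pi(f\in B_n\mid Y)\to1$ in $\mathbb P_{\sigma_0}$-probability and*
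$$\limsup_{n\to\infty}\mathbb P_{\sigma_0}\Big(\operatorname{dist}(f_0,B_n)\ge\varepsilon_n,\ \operatorname{diam}(B_n)\le q\operatorname{dist}(f_0,B_n)\Big)>0.$$
*Then BvM fails at $(f_0,\sigma_0)$. Moreover, the posterior for $\sigma$ does not contract at any rate $\delta_n\to0$ with $n^{-1/2}\le\delta_n=o(\varepsilon_n^2)$.*

*Proof.* Otherwise apply (2.1) with $1<L<1/q$ and $\rho_n=(1-Lq)\varepsilon_n/2$, replacing $B_n$ by the whole space when its mass is below $1-\alpha$. Letting $\alpha\to0$ gives a contradiction. □

## 3. Specific priors

In this section the design points are distinct, so that any law on $\mathbb R^n$ can serve as $\Pi_f$. We take $f_0=0$, and let $\Pi_\sigma$ be concentrated on $[\sigma_-,\sigma_+]\subset(0,\infty)$ with a positive, continuous density there. The priors below depend on $n$ and are tailored to $f_0$. Their purpose is to delimit the general theorems.

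Write $s=|Y|/\sqrt n$ and $z=Y/s$. If $\sigma_0\in(\sigma_-,\sigma_+)$, then with probability tending to one the known-$f$ posterior density of $u=\log(s/\sigma)$ is at most
$$C\sqrt n\,e^{-cnu^2}.\tag{3.1}$$
Indeed, $u$ is bounded and its likelihood is proportional to $\exp(nu-ne^{2u}/2)$.

### 3.1. Random directions

Let $e_1,e_2,\dots$ be independent and uniform on the unit sphere, independent of $Y$. The variables $V_i=\langle z,e_i\rangle$ are i.i.d., with log-concave density proportional to $(1-v^2/n)_+^{(n-3)/2}$. For $m\to\infty$ with $m/\sqrt n$ below a small absolute constant, put
$$N=\lceil1/\mathbb P(V_1>m)\rceil,\qquad \xi_i=m(V_i-m),\quad i\le N.$$

The log-density has derivative $-(n-3)v/(n-v^2)$. Hence the hazard rate of $V_1$, which is increasing, eventually lies between $0.9m$ and $1.1m$ on $[m-1,m+1]$. If $m=o(\sqrt n)$, it equals $(1+o(1))m$ there. For $x\ge0$ we obtain
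$$N\mathbb P(\xi_1>x)\le2e^{-0.9x},\qquad e^{0.9(x\wedge m)}\le N\mathbb P(\xi_1>-x)\le2e^{1.1x}.\tag{3.2}$$
By Markov's inequality and symmetry, for $1\le K\le m$ the event
$$\Omega_K=\Big\{|\max_i\xi_i|\le K,\quad \sum_ie^{1.2\xi_i}\le e^{2K},\quad \max_i|V_i|\le m+1\Big\}$$
has probability at least $1-Ce^{-cK}$.

### 3.2. Sharpness of the exponents

**Theorem 3.1.** *Let $n^{-1/4}\le\varepsilon_n\to0$ and $\alpha\in(0,1/2)$. There are priors $\Pi_f$ such that, for every $\sigma_0\in(\sigma_-,\sigma_+)$:*

*(i) $d_n=O_{\mathbb P_{\sigma_0}}(\varepsilon_n^2)$;*

*(ii) the posterior law of $\|f-f_0\|_n/\varepsilon_n$ concentrates at $2\sigma_0$;*

*(iii) with asymptotic probability at least $\sqrt\alpha/2$, there is a credible set of level $1-\alpha$ with diameter $o(\varepsilon_n)$ at distance $(2\sigma_0+o(1))\varepsilon_n$ from $f_0$.*

By (i) and (ii), the rate in Theorem 2.1(ii) is optimal for every $\eta_n\ge n^{-1/2}$. By (iii) with $n^{1/4}\varepsilon_n\to\infty$, no choice of $L$ makes (2.1) true for all priors with $\gamma>1/2$. In particular, BvM does not guarantee the nominal coverage $1-\alpha$, whatever the inflation factor.

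*Proof.* Put $m=\sqrt n\varepsilon_n$ and $p=2m^2$. Let $f=re_i$, where $i$ is uniform on $\{1,\dots,N\}$ and $r$ is independent with density proportional to $r^p$ on $(0,n]$. We keep the directions random until the end of the proof.

Define $\Phi(v)=\int_0^\infty r^pe^{rv-r^2/2}\,dr$ and $\mu=(\log\Phi)'$. The normalized integrand is strongly log-concave, so its variance $\mu'(v)$ is at most $1$ by the Brascamp–Lieb inequality. Integration by parts gives $\mu'+\mu^2-v\mu=p+1$. Therefore
$$\mu(m)=2m+O(1/m),\qquad \mu(v)\ge v/2+\sqrt2\,m.$$
It follows that, for large $n$,
$$\frac{\Phi(V_i)}{\Phi(m)}\le e^{1.4\xi_i}\ \text{ if }-m-1\le V_i\le m,\qquad \frac{\Phi(V_i)}{\Phi(m)}=e^{(2+o(1))\xi_i}\ \text{ if }|V_i-m|\le1.\tag{3.3}$$
Let $w_i=\Phi(V_i)/\sum_j\Phi(V_j)$. On $\Omega_K$ we get $W:=\sum_iw_ie^{|\xi_i|/5}\le e^{7K}$.

Now integrate out $r$. On $\Omega_K$, strong log-concavity shows that removing the restriction $r\le n$ changes each integral by a factor $1+O(e^{-n})$. Up to this factor, the posterior of $(\sigma,i)$ has density proportional to $e^{g_i(u)}$ relative to the product of the known-$f$ posterior and $(w_i)$, where
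$$g_i(u)=\log\Phi(e^uV_i)-\log\Phi(V_i)-(p+1)u.$$
With $v=e^uV_i=O(m)$, we have $g_i'(u)=v\mu(v)-m\mu(m)+O(1)=O(1+m|v-m|)$. Hence
$$|g_i(u)|\le C\big(|u|(1+|\xi_i|)+m^2u^2\big).$$
Since $|\xi_i|\le3m^2$, also $C|u||\xi_i|\le|\xi_i|/10+C'm^2u^2$. Thus
$$\sum_iw_i|e^{g_i(u)}-1|\le CW(|u|+m^2u^2)e^{Cm^2u^2}.$$
Integrating against (3.1), we find that the posterior of $(\sigma,i)$ is within $O_{\mathbb P}(n^{-1/2}+m^2/n)$ of the product law in total variation. This proves (i).

Given $(\sigma,i)$, and ignoring the negligible truncation, $r/\sigma$ has mean $\mu(e^uV_i)$ and variance at most one. Under the posterior $\xi_i$ and $\sqrt n\,u$ are tight, and hence so is $r-2sm$. This proves (ii). It also shows that the segment $\{re_i:|r-2sm|\le\sqrt m\}$, for the $i$ with the largest weight, has posterior mass $\max_iw_i+o_{\mathbb P}(1)$.

Because $N\mathbb P(\xi_1>x)\to e^{-x}$, the points $\xi_i$ converge to a Poisson process with intensity $e^{-x}dx$. By (3.2) and (3.3), the ordered weights converge to the normalized points $e^{2x}$ of this process. These have the Poisson–Dirichlet law $\mathrm{PD}(1/2,0)$, whose size-biased pick is $\mathrm{Beta}(1/2,1/2)$; see Pitman and Yor (1997). So for $\alpha'<1/2$,
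$$\mathbb P\big(\max_iw_i>1-\alpha'\big)\to\frac1\pi\int_{1-\alpha'}^1\frac{dw}{w^{3/2}(1-w)^{1/2}}=\frac2\pi\sqrt{\frac{\alpha'}{1-\alpha'}}.$$
Choose $\alpha'<\alpha$ and $\delta>0$ such that the limit exceeds $\sqrt\alpha/2+\delta$.

It remains to fix the directions. By Markov's inequality, with probability at least $1-\delta$ they satisfy $\mathbb P(\Omega_K^c\mid e_1,\dots,e_N)\le C_\delta e^{-cK/2}$ for all integers $1\le K\le m$. For large $n$, some such choice gives $\{\max_iw_i>1-\alpha'\}$ conditional probability at least $\sqrt\alpha/2$. This choice satisfies (i)–(iii). It works for every $\sigma_0$, because $z$ does not depend on $\sigma_0$. □

### 3.3. A single noise level

The interval $U$ in Theorem 2.1 cannot be replaced by a point.

**Theorem 3.2.** *For each $\sigma_0\in(\sigma_-,\sigma_+)$ there are $c>0$ and priors $\Pi_f$ concentrated on $\{f:\|f-f_0\|_n\ge c\}$ for which BvM holds at $(f_0,\sigma_0)$.*

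*Proof.* By scaling we take $\sigma_0=1$. Let $a>0$ be small, $K=\lceil\log n\rceil$ and $\Delta=(nK)^{-1/2}$. For $|j|\le K$ put
$$s_j=1+j\Delta,\qquad b_j=an(2+j/K),\qquad m_j^2=b_j/(2s_j).$$
Group $j$ consists of the points $2s_jm_je_i$, with directions as in Section 3.1 for $m=m_j$. For large $n$ all these points satisfy $\|f\|_n^2\ge a$. Give each point of group $j$ prior mass proportional to $e^{c_j}$. Here the $c_j$ are chosen so that the affine functions $\ell_j(s)=c_j+b_j(s-s_j)$ satisfy $\ell_j(s_j)=\ell_{j+1}(s_j)$.

We can fix the directions so that, with probability tending to one, $\Omega_K$ holds in all groups and $|s-1|<K\Delta$. We work on this event. For point $i$ of group $j$,
$$D:=|Y-f|^2-|Y|^2=2b_j(s_j-s)-4s_js\,\xi_i,\qquad |D|\le Can.$$
For small $a$, Laplace's method shows that its posterior weight is proportional, within constant factors, to $e^{c_j}(1+D/(ns^2))^{-n/2}$. The logarithm of this expression equals $\ell_j(s)+O(K)$ at $\xi_i=0$, and its slope in $\xi_i$ lies in $[1.5,2.5]$. By the definition of $\Omega_K$, group $j$ therefore has total weight $\exp(\ell_j(s)+O(K))$. Points with $|\xi_i|>K^2$ carry a vanishing fraction of it, uniformly in $j$.

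If $s\in[s_{k-1},s_k]$ and $|j-k|\ge2$, then $\ell_k(s)-\ell_j(s)\ge an\Delta/K\gg K$. So the posterior concentrates on points with $|s_j-s|\le2\Delta$ and $|\xi_i|\le K^2$, for which $D=o(\sqrt n)$. Given such a point, the posterior for $\sigma$ has density proportional to $\exp(-(\sigma^{-2}-s^{-2})D/2)$ relative to the known-$f$ posterior. By (3.1), $d_n\to0$. □

### 3.4. Dependent priors

Given $\sigma\sim\Pi_\sigma$, let $f$ be the constant $\sigma^2$ with probability $e^{-n(\sigma_+^2-\sigma^2)/2}$, and the constant $n$ otherwise. For the first component, the prior weight times the likelihood ratio against $f=0$ equals $\exp(\sum Y_i-n\sigma_+^2/2)$, which is free of $\sigma$. For the second it is at most $e^{-cn^3}$ with probability tending to one.

Thus $d_n$ is exponentially small for every $\sigma_0\in(\sigma_-,\sigma_+)$. Yet the posterior for $f$ concentrates within $O(n^{-1/2})$ of the constant $\sigma_0^2$, while $f_0=0$. So Theorems 2.1 and 2.2 both fail without independence.

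## 4. Proofs of the general theorems

By translating the prior we take $f_0=0$. We write $h\in\mathbb R^n$ for the regression vector, and distances are now Euclidean. For $y\ne0$ we use polar coordinates $y=sz$, with $s=s(y)=|y|/\sqrt n$, and put
$$D_y(h)=|y-h|^2-|y|^2=|h|^2-2\langle y,h\rangle.$$

### 4.1. The residual sum of squares

**Lemma 4.1.** *Let $\sigma_0\in J$ and $M_n\to\infty$. Then $\Pi(|D_Y(h)|>t_n\mid Y)\to0$ in $\mathbb P_{\sigma_0}$-probability in each of the following cases:*

*(i) $d_n=O_{\mathbb P_{\sigma_0}}(\eta_n)$ with $\eta_n\to0$, and $t_n=M_n\sqrt{n\eta_n}$;*

*(ii) the posterior for $\sigma$ contracts at a rate $\delta_n$ with $n^{-1/2}\le\delta_n\to0$, and $t_n=M_nn\delta_n$.*

*Proof.* Put $\lambda=\sigma^{-2}$ and $\lambda_0=\sigma_0^{-2}$.

(i) Let $q$ be the known-$f$ posterior density of $x=\sqrt n(\lambda-\lambda_0)$, and fix $K$. On $|x|\le K+1$ we have $\log(q(x)/q(0))=O_{\mathbb P}(1)$ uniformly. By the parametric BvM theorem, both $q$ and $1/q$ are then $O_{\mathbb P}(1)$ there.

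With $b=D_Y(h)/(2\sqrt n)$, the joint posterior on this range has the form $q(x)e^{-bx}\,dx\,\nu_n(dh)$ for a random measure $\nu_n$. Let $g(x)=\int e^{-bx}d\nu_n$. Since $b^2\le e^b+e^{-b}-2$,
$$\int_{-K}^K\!\int b^2e^{-bx}\,d\nu_n\,dx\le\int_{-K}^K\big(g(x+1)+g(x-1)-2g(x)\big)dx\le4\int_{-K-1}^{K+1}|g-1|\,dx=O_{\mathbb P}(\eta_n).$$
So the posterior mean of $b^21_{|x|\le K}$ is $O_{\mathbb P}(\eta_n)$. Apply Markov's inequality and then let $K\to\infty$, using that $x$ is tight under the posterior.

(ii) We may assume that $\delta'=\sqrt{M_n}\,\delta_n\to0$. Given $h$, the likelihood of $\lambda$ is unimodal with mode $n/|Y-h|^2$. With probability tending to one, this mode is more than $3\delta'$ away from $\lambda_0$ for all $h$ with $|D_Y(h)|>t_n$. Shifting the interval $(\lambda_0-\delta',\lambda_0+\delta')$ by $2\delta'$ towards the mode gives
$$\Pi(|D_Y(h)|>t_n,\ |\lambda-\lambda_0|<\delta'\mid Y)\le C\,\Pi(|\lambda-\lambda_0|\ge\delta'\mid Y).$$
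The right side vanishes by assumption. □

In particular, BvM implies that $D_Y(h)/\sqrt n\to0$ under the posterior. The remaining arguments show what such a small $D_Y(h)$ entails.

### 4.2. Moving the data along a ray

Fix a nondegenerate compact interval $I\subset J$ and $\kappa\in(0,1/2)$ such that $\Sigma=\{\theta s:s\in I,\ |\theta-1|\le\kappa\}$ is contained in $J$. Define
$$\Pi_t(A\mid y)=\Pi\big(h\in A,\ |D_y(h)|\le t,\ |\sigma/s-1|\le\kappa\mid y\big).$$
On the null set where the denominator in Bayes' formula is infinite, we set $\Pi_t=0$.

Let $s\in I$ and $\theta=\sigma/s$. On $|\theta-1|\le\kappa$, the posterior of $(\theta,h)$ has density proportional to
$$\pi(\theta s)\exp\Big(-\frac{Q_{s,z}(h)}{2\theta^2}\Big),\qquad Q_{s,z}(h)=\frac{D_{sz}(h)}{s^2}=\frac{|h|^2}{s^2}-\frac{2\langle z,h\rangle}{s},\tag{4.1}$$
relative to $\nu(d\theta,dh)=\theta^{-n}e^{-n/(2\theta^2)}d\theta\,\Pi_f(dh)$. The measure $\nu$ does not depend on $y$, and $\pi(\theta s)$ is bounded above and away from zero. Constants in the next two lemmas depend only on $I$, $\kappa$ and $\pi$.

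The first lemma says that, for most $s$, posterior draws cannot have $|D_y(h)|$ much smaller than $|h|$.

**Lemma 4.2.** *For $|z|=\sqrt n$, $r\ge1$ and $t>0$,*
$$\int_I\Pi_t(|h|\ge r\mid sz)\,ds\le Ct/r.$$

*Proof.* We may assume $t\le r$. By summing over dyadic shells, it suffices to treat $r\le|h|<2r$. Let $H$ consist of the $h$ in this shell with $|D_{sz}(h)|\le t$ for some $s\in I$. We may assume $\Pi_f(H)>0$. On $H$ we have $|\langle z,h\rangle|\le Cr^2$.

Put $u=1/s$ and $\varphi_u=(u\langle z,h\rangle-u^2|h|^2/2)/\theta^2$. Let $g_u=e^{\varphi_u-\psi(u)}$ be the corresponding probability density on $[1-\kappa,1+\kappa]\times H$ relative to $\nu$. By (4.1), the posterior density on this set is at most $Cg_u$.

The $u$-derivatives $\varphi_u'$, $\varphi_u''$ and $\psi'$ are $O(r^2)$, and $\psi''=\operatorname{Var}_{g_u}\varphi'_u+\mathbb E_{g_u}\varphi_u''$. Integration over $u$ gives $\int\operatorname{Var}_{g_u}\varphi'_u\,du\le Cr^2$. By the Cauchy–Schwarz inequality,
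$$\int\sup_ug_u\,d\nu\le C+\iint|\partial_ug_u|\,d\nu\,du\le C+\int\big(\operatorname{Var}_{g_u}\varphi'_u\big)^{1/2}du\le Cr.$$
For fixed $h$, the inequality $|D_{sz}(h)|\le t$ implies $\big|u|h|^2-2\langle z,h\rangle\big|\le Ct$. This confines $u$ to an interval of length $Ct/r^2$. Fubini's theorem now gives the bound $C(t/r^2)\,r$. □

The second lemma says that the size of $h$ cannot drop much as $s$ increases.

**Lemma 4.3.** *There is a constant $C_0$ with the following property. Let $s<s'$ in $I$, $|z|=|z'|=\sqrt n$, $t\le r^2$, $R\ge C_0r$ and $|z-z'|\le(s'-s)R/C_0$. Then*
$$\Pi_t(|h|\ge R\mid sz)\;\Pi_t(|h|\le r\mid s'z')\le Ce^{-c(s'-s)R^2}.$$

*Proof.* Let $A$ and $A'$ be the sets of $(\theta,h)$ occurring in the two factors. We may assume that both have positive $\nu$-measure. Direct computation gives, for any direction $z$,
$$Q_{s,z}-Q_{s',z}=\Big(1-\frac s{s'}\Big)\Big(Q_{s,z}+\frac{|h|^2}{ss'}\Big)=\Big(1-\frac s{s'}\Big)\Big(\frac{s'}sQ_{s',z}+\frac{|h|^2}{s^2}\Big).$$
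Replacing $z$ by $z'$ changes $Q$ by at most $C|z-z'||h|$. Use the first identity with direction $z$ on $A$, and the second with direction $z'$ on $A'$. For large $C_0$ this yields
$$Q_{s,z}-Q_{s',z'}\ge c(s'-s)R^2\ \text{ on }A,\qquad Q_{s,z}-Q_{s',z'}\le C(s'-s)R^2/C_0^2\ \text{ on }A',$$
with $c$ and $C$ independent of $C_0$. By (4.1), after enlarging $C_0$,
$$\Pi(A\mid sz)\,\Pi(A'\mid s'z')\le Ce^{-c(s'-s)R^2}\,\Pi(A\mid s'z')\,\Pi(A'\mid sz).$$
The last two factors are at most one. □

### 4.3. Proof of Theorem 2.1

Choose a nondegenerate compact interval $V\subset U$ strictly to the right of $\sigma_0$. Let $I$ contain $\sigma_0$ and $V$ in its interior. We realize the data as $Y=\tau Z$, with the same $Z$ for all $\tau$. By Lemma 4.1(i) and dominated convergence, there are $t_n\ge1$ such that
$$\mathbb E\,\Pi_{t_n}(\mathbb R^n\mid\sigma_0Z)\to1,\qquad\int_V\big(1-\mathbb E\,\Pi_{t_n}(\mathbb R^n\mid\tau Z)\big)\,d\tau\to0.\tag{4.2}$$
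In case (ii) this holds for $t_n=M_n\sqrt{n\eta_n}$ with any $M_n\to\infty$. In case (i) it holds for $t_n=\delta\sqrt n$ with any $\delta>0$, and hence for some $t_n=o(\sqrt n)$. So it suffices to show that $\Pi(|h|\ge R_n\mid\sigma_0Z)\to0$ in probability whenever $R_n/t_n\to\infty$.

Put $r_n=\sqrt{R_nt_n}$. Since $|Z|/\sqrt n\to1$ in probability and $t_n/r_n\to0$, Lemma 4.2 gives
$$\int_V\mathbb E\,\Pi_{t_n}(|h|\ge r_n\mid\tau Z)\,d\tau\to0.$$
By (4.2), there are $\tau_n\in V$ with $\Pi_{t_n}(|h|\le r_n\mid\tau_nZ)\to1$ in probability. Apply Lemma 4.3 to the points $\sigma_0Z$ and $\tau_nZ$, which have the same direction. As $\tau_n-\sigma_0$ is bounded away from zero and $R_n\to\infty$, we obtain $\Pi_{t_n}(|h|\ge R_n\mid\sigma_0Z)\to0$ in probability. The first part of (4.2) completes the proof. □

### 4.4. Concentration within a shell

By scaling we now take $\sigma_0=1$, so that $Y$ is standard normal. Fix $L$ and $\gamma$ as in Theorem 2.2. Let $\epsilon\in(0,1)$ be small, with $1+\epsilon\le L$. Take $I=[1-\kappa,1+\kappa]$, with $\kappa$ so small that $\Sigma\subset J$ and $|\sigma^{-2}-1|\le\epsilon$ on $\Sigma$.

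For $r\ge1$ let $H=\{h:r\le|h|<(1+\epsilon)r\}$, and suppose that $\Pi_f(H)>0$. Let $G_y$ be the posterior conditioned on $\Sigma\times H$. Denote by $F_\beta$ the set of $y$ for which some $B\subset H$ satisfies
$$G_y(h\in B)\ge1-\beta,\qquad\operatorname{diam}(B)\le(1+\epsilon)r/L,\qquad|D_y|\le\epsilon r^2\text{ on }B.$$

**Lemma 4.4.** *Let $\epsilon$ be sufficiently small in terms of $L$ and $\gamma$. If $\omega:\mathbb R^n\to(0,1]$ is such that $\log\omega$ is $\epsilon r$-Lipschitz, then for all $\beta>0$,*
$$\mathbb E\,\omega(Y)1_{F_\beta}(Y)\le C(\beta^\gamma+r^{-2})\,\mathbb E\,\omega(Y),$$
*where $C$ depends only on $L$, $\gamma$ and $\epsilon$.*

*Proof.* Put $H(h)=\{h'\in H:\langle h,h'\rangle\ge-\epsilon r^2\}$. We first show that
$$\int\frac{G_y(dh)}{G_y(H(h))}\le1+\frac4\epsilon.\tag{4.3}$$
This is a form of the Caro–Wei inequality; see Alon and Spencer (2016). In an i.i.d. sequence from $G_y$, call a draw $h$ new if no earlier draw lies in $H(h)$. The expected number of new draws is $\sum_{i\ge0}\int(1-G_y(H(h)))^i\,G_y(dh)$, which is the left side of (4.3). The squared norm of the sum of $k$ new draws is at most $4kr^2-k(k-1)\epsilon r^2$, so $k\le1+4/\epsilon$.

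Write $\lambda=\sigma^{-2}$. Let $[\,\cdot\,]_y$ denote integration over pairs $(\lambda_l,h_l)$, $l\ge1$, as follows. The first pair is integrated against the finite measure $G_y/G_y(H(h_1))$. Given the first, the others are i.i.d. from $G_y(\cdot\mid h\in H(h_1))$.

Let $T_k$ be the event that $\{h_1,\dots,h_k\}$ has diameter at most $(1+\epsilon)r/L$. Put
$$\chi=1\wedge\Big(2-\frac{|D_y(h_1)|}{\epsilon r^2}\Big)_+,\qquad p_k=\mathbb E\,\omega(Y)[\chi1_{T_k}]_Y.$$
Relative to the prior, the first $k$ pairs have as density the product of their $k$ likelihoods, divided by the $k$th power of the likelihood integrated over $\Sigma\times H(h_1)$. The derivative of the $l$th log-likelihood with respect to $y$, in the direction $h_1$, is $U_l=\lambda_l\langle h_1,h_l-y\rangle$. Gaussian integration by parts in this direction, for fixed pairs, therefore gives
$$\mathbb E\,\omega[\chi1_{T_k}\langle Y,h_1\rangle]_Y=\mathbb E\,\omega\Big[\chi1_{T_k}\sum_{l=1}^k(U_l-U_{k+1})\Big]_Y+\mathbb E\big[1_{T_k}\partial_{h_1}(\omega\chi)\big]_Y.\tag{4.4}$$
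There are no boundary terms, since $\chi$ has compact support on each line parallel to $h_1$. The integrands are bounded, as the next estimates show, so (4.3) justifies the use of Fubini's theorem.

On the support of $\chi$ we have, with absolute constants,
$$\langle y,h_1\rangle=\tfrac12r^2+O(\epsilon r^2),\qquad U_l=\langle h_1,h_l\rangle-\tfrac12r^2+O(\epsilon r^2).$$
Also $|\partial_{h_1}(\omega\chi)|\le2\epsilon r^2\omega\chi+8\omega/\epsilon$.

Split the first term on the right of (4.4) according to whether $T_{k+1}$ holds. On $T_{k+1}$, the terms with $2\le l\le k$ integrate to zero, by exchanging pairs $l$ and $k+1$. The remaining term satisfies
$$U_1-U_{k+1}=\tfrac12|h_1-h_{k+1}|^2+O(\epsilon r^2)\le\big(\tfrac12L^{-2}+O(\epsilon)\big)r^2.$$
On $T_k\setminus T_{k+1}$, each of the $k$ terms is at most $(1+O(\epsilon))r^2$, because $h_{k+1}\in H(h_1)$. Dividing by $r^2$ and using $p_{k+1}\le p_k$, we get
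$$\Big(\frac{1-L^{-2}}2-O(\epsilon)\Big)p_k\le(1+O(\epsilon))\,k\,(p_k-p_{k+1})+Cr^{-2}\,\mathbb E\,\omega.$$
For small $\epsilon$ this implies $p_{k+1}\le(1-\gamma/k)p_k+Ck^{-1}r^{-2}\mathbb E\,\omega$. Since $p_1\le C\,\mathbb E\,\omega$ by (4.3), induction yields
$$p_k\le C(k^{-\gamma}+r^{-2})\,\mathbb E\,\omega.$$

We may assume $\beta\le1/2$, and take $k=\lfloor1/(2\beta)\rfloor$. If $y\in F_\beta$, its set $B$ has diameter at most $r$, so $B\subset H(h_1)$ for every $h_1\in B$. Therefore $[\chi1_{T_k}]_y\ge(1-\beta)^k\ge1/2$, and the expectation in the lemma is at most $2p_k$. □

### 4.5. Proof of Theorem 2.2

Summing Lemma 4.4 over all shells with $\omega=1$ would lose a factor $\log n$. We avoid this by using the weights to localize each shell to the data for which it matters.

We may assume that $\alpha\le1/4$ and $\rho_n\le1$. Put $\rho=\sqrt n\rho_n$ and $t=\epsilon\rho^2$. Under either (a) or (b), $\sqrt n/\rho^2$ is bounded. By Lemma 4.1, the event
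$$E_n=\{s(Y)\in I,\ \Pi_t(\mathbb R^n\mid Y)\ge1-\alpha\}$$
has probability tending to one.

For $j\ge0$ let $H_j$ be the shell with inner radius $r_j=(1+\epsilon)^j\rho$. With $K=2+\log2/\log(1+\epsilon)$, define
$$\mathcal A_j=\Big\{y:s(y)\in I,\ \Pi_t(H_j\mid y)\ge\frac1{2K}\Big\},\qquad\omega_j(y)=e^{-\epsilon r_j\operatorname{dist}(y,\mathcal A_j)}.$$
We keep only the $j$ for which $\mathcal A_j$ is nonempty. Since $|D_y(h)|\le t\le n$ implies $|h|\le C\sqrt n$, these satisfy $r_j\le C\sqrt n$, and there are $O(\log n)$ of them.

*Reduction to shells.* Suppose that $E_n$ and the event in (2.1) both occur, and let $d=\operatorname{dist}(0,B_n)>\rho$. All points of $B_n$ have norm in $[d,2d]$, so $B_n$ meets at most $K$ shells. As $\Pi_t(B_n\mid Y)\ge1-2\alpha\ge1/2$, some $j$ satisfies $\Pi_t(B_n\cap H_j\mid Y)\ge1/(2K)$. For this $j$ we have $\omega_j(Y)=1$.

The set $B=\{h\in B_n\cap H_j:|D_Y(h)|\le t\}$ has diameter at most $d/L\le(1+\epsilon)r_j/L$. Its posterior mass given $\Sigma\times H_j$ is at least $1-4K\alpha$. By Lemma 4.4 with $\beta=4K\alpha$, the probability in (2.1) is at most
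$$C(\alpha^\gamma+\rho^{-2})\sum_j\mathbb E\,\omega_j(Y)+o(1).\tag{4.5}$$

*The sum is bounded.* Fix $M\ge0$, put $\varrho=(M+1)/(\epsilon\rho)$, and let
$$\mathcal N_j=\{y:s(y)\in I,\ \omega_j(y)\ge e^{-M}\}.$$
Choose an integer $j_0\ge1$ with $(1+\epsilon)^{j_0-1}\ge C_0$. We claim that, for a constant $C_1$ independent of $M$,
$$sz\in\mathcal N_j,\quad s'z\in\mathcal N_i,\quad i\le j-j_0\qquad\Longrightarrow\qquad s'-s\le C_1\varrho/r_j.\tag{4.6}$$

To see this, choose $s_1z_1\in\mathcal A_j$ and $s_2z_2\in\mathcal A_i$ within distance $\varrho$ of $sz$ and $s'z$, respectively. Then
$$|z_1-z_2|\le C\varrho,\qquad |s_1-s|+|s_2-s'|\le2\varrho/\sqrt n\le C\varrho/r_j.$$
If the conclusion of (4.6) fails and $C_1$ is large, then $s_2-s_1\ge C_1\varrho/(2r_j)$. Lemma 4.3 applies with $R=r_j$ and $r=(1+\epsilon)r_i$, and gives $(2K)^{-2}\le C\exp(-cC_1\varrho r_j)$. Since $\varrho r_j\ge1$, this is impossible for large $C_1$. The claim follows.

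By (4.6), on every ray the values of $s$ with $sz\in\mathcal N_j\cap\bigcup_{i\le j-j_0}\mathcal N_i$ form a set of diameter at most $C_1\varrho/r_j$. The variable $s(Y)$ is independent of the direction of $Y$ and has density at most $C\sqrt n$. So this intersection has probability at most $C\sqrt n\,\varrho/r_j$.

On the other hand, each $y$ belongs to $\mathcal N_j\setminus\bigcup_{i\le j-j_0}\mathcal N_i$ for at most $j_0$ indices $j$. Consequently
$$\sum_j\mathbb P(Y\in\mathcal N_j)\le j_0+C\sqrt n\,\varrho\sum_j\frac1{r_j}\le j_0+C(M+1)\frac{\sqrt n}{\rho^2}.$$
Integrate against $e^{-M}dM$ and use that $\mathbb P(s(Y)\notin I)\log n\to0$. This gives
$$\sum_j\mathbb E\,\omega_j(Y)\le C\big(1+\sqrt n/\rho^2\big)+o(1).$$
Inserting this bound in (4.5) proves (2.1). □
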